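# Tight Bounds for Checking CA-Observability of Discrete Event Systems under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** CA-observability is one of the two conditions for the existence of a supervisor under cyber attacks. For regular attack languages, Zheng, Shu, and Lin check it with an augmented automaton at a cost of order $2^{2^N}$, where $N$ is the number of states of the specification automaton after the attack automata are inserted. We lower this cost and prove matching lower bounds. Let $W_N=\binom{N-1}{\lfloor (N-1)/2\rfloor}\sim 2^N/\sqrt{2\pi N}$, and let $D(r)$ be the $r$th Dedekind number. We construct an automaton with at most $N\,D(N-1)$ states that generates the same language as the augmented automaton. It checks CA-observability in time $2^{(1+o(1))W_N}$, up to a factor polynomial in the input size. When the number of events may grow with $N$, our state bound is optimal among deterministic automata up to a factor $1+o(1)$, and we determine the worst-case length of a shortest counterexample up to an additive $N-2$. In the same setting, the leading constant in the exponent of the running time is optimal under the strong exponential time hypothesis. With only five events, and a single transition whose observation may be deleted, shortest counterexamples can still have length $2^{\Omega(W_N)}$. For this class we prove unconditionally that nondeterministic space $O(W_N)$ suffices and that space $o(W_N)$ does not.

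## I. Introduction

Supervisory control of discrete event systems (DES) rests on controllability and observability [2], [3]. These properties decide whether a specification can be achieved, and both can be tested in polynomial time [2], [4].

When the supervisor receives its observations over a network, an attacker may delete, insert, or replace them. One string of the plant then has many possible observations. Control under such nondeterministic observations is studied in [6], [7]. The ALTER model [5] describes attacks by assigning an attack language to each vulnerable transition. In this model, a specification is the large language of some supervised system if and only if it is CA-controllable and CA-observable [5].

Zheng, Shu, and Lin [1] give a test for CA-observability. Their augmented automaton records the current state together with the set of all state estimates that the supervisor may hold. The test has complexity $O(2^{2^N}N|\Sigma|)$, and no lower bound is given. Recent work on the same model treats deterministic control [8] and opacity [9], for which single exponential tests suffice. We know of no earlier improvement of the bound in [1].

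Related problems appear in automata theory. Deciding whether a regular expression has a nonempty rewriting using views is EXPSPACE-complete [10]. So is emptiness of the universal projection of an automatic relation, where automata of size $O(n^4)$ can force $\Omega(2^{2^n})$ states [11]. Both problems have the quantifier pattern of CA-observability. However, a polynomial reduction locates the top exponent only up to a polynomial change in $N$. Sharp bounds are known one exponential lower, for shortest mortal words [15], and conditional time lower bounds are known for opacity [16].

In this paper, we determine the worst-case cost of checking CA-observability. Our algorithm keeps only the upward closure of the set of estimates. This is the antichain idea of [12], and Dedekind numbers arise from it as they do in the state complexity results of [13], [14]. The main work is to prove that essentially nothing more can be saved.

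Compared with [1], the contributions are as follows.

1. We lower the exponent of the running time from $2^N$ to $(1+o(1))2^N/\sqrt{2\pi N}$, for all regular attack languages.
2. For growing event sets, we prove that our automaton has asymptotically optimal size, and we nearly determine the exact length of shortest counterexamples. Under the strong exponential time hypothesis (SETH), we also prove that the new exponent is optimal, including its constant.
3. For five events and one deletable transition, we prove that the nondeterministic space complexity is of order exactly $2^N/\sqrt N$. No complexity hypothesis is needed.

Section II recalls the model. Section III presents the algorithm. Sections IV and V give the lower bounds for growing and fixed event sets, respectively. Section VI concludes. The proofs are in the appendices.

## II. Discrete Event Systems under Cyber Attacks

### A. Discrete Event Systems

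The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with observable events $\Sigma_o\subseteq\Sigma$. We write $\delta(q,\sigma)!$ when $\delta(q,\sigma)$ is defined. The specification is $K=L(H)$, where $H=(Q_H,\Sigma,\delta_H,q_0)$ is the restriction of $G$ to a set $Q_H$ of safe states.

### B. ALTER Model

Each attackable transition $tr$ has a nonempty attack language $A_{tr}\subseteq\Sigma_o^*$, marked by a finite automaton $F_{tr}$. The output language $O_{tr}$ of a transition with event $\sigma$ is $A_{tr}$ if the transition is attackable. Otherwise it is $\{\sigma\}$ for $\sigma\in\Sigma_o$ and $\{\varepsilon\}$ for $\sigma\notin\Sigma_o$. If $s$ follows the transitions $tr_1,\dots,tr_k$, its set of observations is
$$\Phi^\pi(s)=O_{tr_1}\cdots O_{tr_k}.$$

Following [1], we turn $H$ into a nondeterministic automaton $H^\diamond_\varepsilon$ over $\Sigma_o$. If $O_{tr}\subseteq\Sigma_o\cup\{\varepsilon\}$, we replace $tr$ by parallel edges, one for each element of $O_{tr}$. Otherwise we replace $tr$ by a copy of $F_{tr}$, attached by $\varepsilon$-edges.

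Let $V\supseteq Q_H$ be the resulting state set and let $N=|V|$. We assume $N\ge2$. The number $N$ is at most the parameter $|Q_H\cup\hat Q|$ of [1], and it equals $|Q_H|$ when all attacks are deletions or single-event replacements. We write $|I|$ for the size of the whole instance.

For $x\subseteq V$ and $w\in\Sigma_o^*$, let $x\cdot w$ be the set of states reached from $x$ by paths labeled $w$, with $\varepsilon$-edges allowed anywhere. The map $x\mapsto x\cdot w$ is monotone, and $(x\cdot w)\cdot v=x\cdot wv$. Put $x_0=\{q_0\}\cdot\varepsilon$. We call $x_0\cdot w$ the *estimate* for $w$. By construction (see [1, Proposition 1]),
$$(x_0\cdot w)\cap Q_H=\{\delta(q_0,s): s\in K,\ w\in\Phi^\pi(s)\}.\tag{1}$$

### C. CA-Observability

**Definition 1** ([5]). $K$ is *CA-observable* if every $s\sigma\in K$ admits some $w\in\Phi^\pi(s)$ such that
$$(\forall s'\in K)\quad w\in\Phi^\pi(s')\wedge s'\sigma\in L(G)\Rightarrow s'\sigma\in K.$$
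A string $s$ is a *counterexample* if this requirement fails for some $\sigma$ with $s\sigma\in K$.

Let $B_\sigma=\{q\in Q_H:\delta(q,\sigma)\in Q-Q_H\}$. By (1), the requirement for $s\sigma$ is
$$(\exists w\in\Phi^\pi(s))\quad (x_0\cdot w)\cap B_\sigma=\emptyset.\tag{2}$$

After a string $s$, the augmented automaton $H_{aug}$ of [1] is in the state $(\delta(q_0,s),\{x_0\cdot w:w\in\Phi^\pi(s)\})$. It permits $\sigma$ if $s\sigma\in L(G)$ and (2) holds.

Theorem 3 of [1] states that $K$ is CA-observable if and only if $L(H_{aug})=K$. Theorem 2 of [1] states that, for CA-controllable $K$, $L(H_{aug})$ is the large language of the system under the state-estimate-based supervisor.

## III. Checking CA-Observability

For a family $\mathcal X$ of subsets of $V$, let ${\uparrow}\mathcal X$ consist of the subsets of $V$ that contain a member of $\mathcal X$. For $s\in K$, define
$$\mathcal U(s)={\uparrow}\{x_0\cdot w:w\in\Phi^\pi(s)\},\qquad z(s)=(\delta(q_0,s),\mathcal U(s)).$$

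A pair $(q,\mathcal U)$ is *admissible* if $q\in Q_H$ and $\mathcal U$ is a nonempty upward closed family whose members all contain $q$. It is *critical* if $V-B_\sigma\notin\mathcal U$ for some $\sigma$ with $\delta_H(q,\sigma)!$.

The *reduced automaton* $H_{red}$ starts at $z(\varepsilon)$. At $(q,\mathcal U)$ it permits $\sigma$ if $\delta_H(q,\sigma)!$ and $V-B_\sigma\in\mathcal U$. With $tr=(q,\sigma,q')$, it then moves to
$$\bigl(q',\ {\uparrow}\{x\cdot v:x\in\mathcal U,\ v\in O_{tr}\}\bigr).\tag{3}$$
Only accessible states are kept.

The Dedekind number $D(r)$ counts the upward closed families of subsets of an $r$-element set, including the empty family. Kleitman [17] proved that $\log_2D(r)=(1+o(1))\binom r{\lfloor r/2\rfloor}$. Put
$$W_N=\binom{N-1}{\lfloor (N-1)/2\rfloor},\qquad \Lambda_N=N\,D(N-1)-D(N-2)-N+1.$$
Then $W_N\sim2^N/\sqrt{2\pi N}$, $W_N<W_{N+1}\le2W_N$, and $\Lambda_N\sim N\,D(N-1)$.

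**Theorem 1.**

1. $H_{red}$ has at most $|Q_H|(D(N-1)-1)$ states, and $L(H_{red})=L(H_{aug})$.
2. $K$ is CA-observable if and only if no state of $H_{red}$ is critical.
3. If $K$ is not CA-observable, it has a counterexample of length at most $\Lambda_N$.

**Algorithm 1** (Check CA-observability of $K$).

*Input:* $G$, $H$, $\Sigma_o$, and the automata $F_{tr}$. *Output:* Yes or No.

1. Construct $H^\diamond_\varepsilon$ and the sets $B_\sigma$.
2. Explore $H_{red}$ from $z(\varepsilon)$ using (3).
3. Return No if a critical state is met, and Yes otherwise.

**Theorem 2.** Algorithm 1 runs in time $2^{(1+o(1))W_N}|I|^{O(1)}$. Moreover, both CA-observability and its negation can be recognized in nondeterministic space $O(W_N+\log|I|)$.

Algorithm 2 of [1] obtains a CA-controllable and CA-observable sublanguage by constructing the augmented automaton of a sub-automaton of $H$. By Theorem 1, the reduced automaton can be used there as well, within the time bound of Theorem 2.

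**Example 1.** Let $Q_H=\{0,1,2\}$, with initial state $0$ and observable transitions $(0,\alpha,1)$, $(0,\beta,2)$, and $(1,\lambda,1)$. Let $\lambda$ lead from $2$ to an unsafe state, so that $B_\lambda=\{2\}$. Only $(0,\alpha,1)$ is attacked.

If its attack language is $\{\alpha,\beta\}$, the estimates after $\alpha$ are $\{1\}$ and $\{1,2\}$. The second is redundant, $\mathcal U(\alpha)$ contains $V-B_\lambda=\{0,1\}$, and $K$ is CA-observable. If the attack language is $\{\beta\}$, then $\mathcal U(\alpha)={\uparrow}\{\{1,2\}\}$ and $\alpha$ is a counterexample.

## IV. Lower Bounds for Growing Event Sets

The next theorem shows that almost all admissible pairs can lie on one shortest counterexample.

**Theorem 3.** For every $N\ge2$ there is an instance with $|Q_H|=N$, all events observable, and only single-event replacement attacks, such that

1. its shortest counterexample has length exactly $\Lambda_N-N+2$;
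2. every deterministic automaton generating $L(H_{aug})$ has at least $\Lambda_N-N+3$ states.

The number of events in this instance depends on $N$.

Thus the worst-case length of a shortest counterexample lies between $\Lambda_N-N+2$ and $\Lambda_N$. For $N=6$, it lies between $45309$ and $45313$, whereas $2^{2^N}=2^{64}$.

An algorithm need not build an automaton or a counterexample, so a lower bound on time requires another argument. SETH [18] asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT with $u$ variables cannot be solved in time $O(2^{(1-\eta)u})$.

**Theorem 4.** Assume SETH, and let the event set be part of the input. For no $\eta>0$ can CA-observability be decided in time $2^{(1-\eta)W_N}|I|^{O(1)}$. This holds even if all events are observable and all attacks are single-event replacements.

## V. Lower Bounds for a Fixed Event Set

Large event sets are not the source of the growth rate $2^N/\sqrt N$. Let $\mathcal C$ be the class of instances with the following properties:

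- the observable events are $\alpha,\beta,\gamma$, and the unobservable events are $\tau,\lambda$;
- there is one unsafe state;
- one $\beta$-transition has attack language $\{\beta,\varepsilon\}$, and every other observable transition is always reported unchanged.

In this class $N=|Q_H|$, and $|I|$ is polynomial in $N$.

**Theorem 5.**

1. For every sufficiently large $N$, some instance in $\mathcal C$ has a shortest counterexample of length $2^{\Omega(W_N)}$. For this instance, every deterministic automaton generating $L(H_{aug})$ has $2^{\Omega(W_N)}$ states.
2. No nondeterministic Turing machine recognizes the CA-observable instances of $\mathcal C$, or the remaining instances of $\mathcal C$, in space $o(W_N)$.

Theorems 2 and 5 determine the nondeterministic space complexity on $\mathcal C$ up to a constant factor. The proof simulates a Turing machine with $W_n$ tape cells using only $n+O(1)$ plant states. The overhead must be additive, since a multiplicative overhead would change the top exponent.

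We may take all events in Theorems 3 and 5 to be controllable, with no actuator attacks. The state lower bounds then also apply to the language computed by Algorithm 2 of [1].

## VI. Conclusion

We have lowered the exponent in the cost of checking CA-observability from $2^N$ to $(1+o(1))2^N/\sqrt{2\pi N}$. For growing event sets, the reduced automaton has asymptotically optimal size, and the exponent is optimal under SETH. For a fixed event set with one deletable transition, the order $2^N/\sqrt N$ is unconditionally optimal for nondeterministic space and for the logarithm of the counterexample length.

We have not closed the additive gap of $N-2$ between Theorems 1 and 3. The best constant in the exponent for a fixed event set also remains open.

## Appendix A. Proof of Theorem 1

Let $s\in K$. The set $\Phi^\pi(s)$ is nonempty, and by (1) each of its estimates contains $\delta(q_0,s)$. Hence $z(s)$ is admissible. Removing $q$ from all members of $\mathcal U$ shows that each $q\in Q_H$ occurs in exactly $D(N-1)-1$ admissible pairs.

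Suppose $s\sigma\in K$ ends with the transition $tr$. Then $\Phi^\pi(s\sigma)=\Phi^\pi(s)O_{tr}$, so by monotonicity
$$\mathcal U(s\sigma)={\uparrow}\{(x_0\cdot w)\cdot v:w\in\Phi^\pi(s),\,v\in O_{tr}\}={\uparrow}\{x\cdot v:x\in\mathcal U(s),\,v\in O_{tr}\}.$$
Thus (3) maps $z(s)$ to $z(s\sigma)$, whether or not $z(s)$ is critical. Also, (2) holds if and only if $V-B_\sigma\in\mathcal U(s)$. Hence $s$ is a counterexample if and only if $z(s)$ is critical.

If $s\in K$, $s\sigma\in L(G)$, and (2) holds, then $\delta(q_0,s)\notin B_\sigma$, so $s\sigma\in K$. By induction on length, both $H_{red}$ and $H_{aug}$ therefore generate exactly the strings of $K$ all of whose nonempty prefixes $s\sigma$ satisfy (2). This proves part 1. A shortest counterexample belongs to this language, which gives part 2.

For part 3, let $s$ be a shortest counterexample, failing for the event $\sigma$, and let $q^*=\delta(q_0,s)$. The set $B_\sigma$ is nonempty and does not contain $q^*$. Choose $b\in B_\sigma$. Every admissible pair $(q^*,\mathcal U)$ in which all members of $\mathcal U$ contain $b$ is critical, and there are $D(N-2)-1$ such pairs.

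The $|s|$ proper prefixes of $s$ give noncritical pairs. These pairs are distinct, since otherwise a segment of $s$ could be removed. Therefore
$$|s|\le N(D(N-1)-1)-(D(N-2)-1)=\Lambda_N.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

*Time.* Store $\mathcal U$ as a table of $2^N$ bits. The sets $x\cdot v$ in (3) are found by searching the product of an automaton for $O_{tr}$ with the subset automaton of $H^\diamond_\varepsilon$. This product has at most $N2^N$ vertices. Each state of $H_{red}$ is thus processed in time $2^{O(N)}|I|^{O(1)}$. Theorem 1 and Kleitman's estimate give the claim, because $N=o(W_N)$.

*Space.* The table is too large by a factor of order $\sqrt N$. We compress it by Hansel's method [19], using the chain decomposition of [20].

Write a subset of $V$ as a binary word. Regard $0$ as an opening bracket and $1$ as a closing bracket, and match brackets in the usual way. If $m$ positions are unmatched, they read $1^i0^{m-i}$ for some $i$. Varying $i$ while fixing the matched positions gives a chain $y_0\subset\dots\subset y_m$. These chains partition $2^V$. Each contains exactly one set of size $\lfloor N/2\rfloor$, so there are $W_{N+1}\le 2W_N$ chains.

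For $1\le i<m$, let $y_i'$ be obtained by putting $1^{i-1}010^{m-i-1}$ in the unmatched positions. Then $y_{i-1}\subset y_i'\subset y_{i+1}$, and $y_i'$ has only $m-2$ unmatched positions.

Given an upward closed family $\mathcal U$, let $j$ be the least $i$ with $y_i'\in\mathcal U$, or let $j=m$ if there is none. Then $y_i\in\mathcal U$ for $i>j$, and $y_i\notin\mathcal U$ for $i<j-1$. For each chain we store only the membership bits of $y_j$ and, if $j\geq1$, of $y_{j-1}$. This code has $O(W_N)$ bits.

To test membership from the code, find the chain of the given set, compute $j$ by recursive tests of the sets $y_i'$, and consult the stored bits if necessary. The bits of a chain are located by the rank of its member of size $\lfloor N/2\rfloor$. The recursion has depth at most $N/2+1$, so the test uses space polynomial in $N$.

Membership in the successor family (3) reduces to such tests and to reachability in the product above. By Savitch's algorithm [21], this takes space $N^{O(1)}+O(\log|I|)$. The code of the successor can therefore be written chain by chain from the old code.

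A nondeterministic machine now guesses a counterexample one event at a time, keeping two codes and a step counter bounded by $\Lambda_N$. It uses space $O(W_N+\log|I|)$. Nondeterministic space of at least logarithmic size is closed under complement [22], [23], which gives the other assertion. $\blacksquare$

## Appendix C. Proof of Theorem 3

We first show that attack languages can realize very general maps on admissible pairs. As in [24], we use letters that stand for binary relations.

Fix a set $V$ of size $N$, a state $q_0\in V$, and distinct states $q^*,b\in V$. Put $\mathcal P_q={\uparrow}\{\{q\}\}$, and call $(q,\mathcal P_q)$ a *reset pair*. A *command* is a triple $(q,q',E)$, where $E$ is a nonempty set of pairs $(Z,Y)$ of subsets of $V$ with $q'\in Y$. It acts on admissible pairs by
$$(q,\mathcal U)\mapsto\bigl(q',\ {\uparrow}(\{V\}\cup\{Y:(Z,Y)\in E,\ Z\in\mathcal U\})\bigr).\tag{4}$$

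**Lemma 1.** From $V$ and a list of commands one can construct, in polynomial time, an instance with $Q_H=V$, all events observable, and only single-event replacements, such that:

1. $z(\varepsilon)=(q_0,\mathcal P_{q_0})$;
2. the events defined at $q$ in $H$ are the commands starting at $q$, which act by (4), and events $g_{qp}$ for $p\in V$, which always lead to $(p,\mathcal P_p)$;
3. an admissible pair $(q,\mathcal U)$ is critical if and only if $q=q^*$ and $V-\{b\}\notin\mathcal U$.

*Proof.* Introduce an observable event $[Z,Y]$ for each pair occurring in a command, and for each pair $(V,\{p\})$ with $p\in V$. These events occur only in attack languages.

Each command $(q,q',E)$ is an event labeling one transition from $q$ to $q'$, with attack language $\{[Z,Y]:(Z,Y)\in E\}$. For $q,p\in V$, the event $g_{qp}$ labels a transition from $q$ to $p$. Its attack language consists of all introduced events $[Z,Y]$ with $q\notin Z$ or $p\in Y$. Finally, $g_{q^*q^*}$ also labels a transition from $b$ to an unsafe state, with any one-letter attack language.

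In $H^\diamond_\varepsilon$, there is an edge labeled $[Z,Y]$ from $q$ to $p$ exactly when $q\notin Z$ or $p\in Y$. The transitions of the commands add no other edges, because $q'\in Y$. Hence, for nonempty $x$,
$$x\cdot[Z,Y]=\begin{cases}Y&\text{if }x\subseteq Z,\\ V&\text{otherwise.}\end{cases}$$
Since $\mathcal U$ is upward closed, it has a member inside $Z$ exactly when $Z\in\mathcal U$. Thus (3) becomes (4).

The attack language of $g_{qp}$ contains $[V,\{p\}]$, so $g_{qp}$ leads to $(p,\mathcal P_p)$. There are no $\varepsilon$-edges, which gives part 1. The only nonempty set $B_\sigma$ is $B_{g_{q^*q^*}}=\{b\}$, which gives part 3. $\square$

By the count in Appendix A, exactly $\Lambda_N$ admissible pairs are noncritical. They include the $N$ reset pairs. Put $\ell=\Lambda_N-N+2$, and define $z_i=(p_i,\mathcal U_i)$ as follows:

- $z_1$ is a reset pair with $p_1\ne q_0$;
- $z_2,\dots,z_{\ell-1}$ are all the noncritical pairs that are not reset pairs, in order of nonincreasing $|\mathcal U_i|$;
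- $z_\ell=(q^*,\{V\})$, which is critical.

For $1\le i<\ell$, command $i$ is $(p_i,p_{i+1},E_i)$, where
$$E_i=\{(V,Y):Y\in\mathcal U_{i+1}\}\cup\{(Z,\{p_{i+1}\}):Z\notin\mathcal U_i\}.$$
By (4), it sends $(p_i,\mathcal U)$ to $z_{i+1}$ if $\mathcal U\subseteq\mathcal U_i$, and to a reset pair otherwise. Apply Lemma 1 to these commands.

Every pair $z(s)$ is a reset pair or one of the $z_i$. Give rank $0$ to $z(\varepsilon)$, rank $1$ to the other reset pairs, and rank $i$ to $z_i$. We claim that an event raises the rank by at most one.

This is clear if the event leads to a reset pair or starts from $z_\ell$. Otherwise it is a command $i$, applied to a noncritical pair $(p_i,\mathcal U)$ with $\mathcal U\subseteq\mathcal U_i$, and it leads to rank $i+1$. There are two cases.

- If $i=1$, the source has rank at least $1$, because $p_1\ne q_0$.
- If $i\geq2$, then $\mathcal U_i\ne\mathcal P_{p_i}$, so the source is some $z_j$ with $j\geq2$. Either $j=i$, or $|\mathcal U_j|<|\mathcal U_i|$ and hence $j>i$.

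This proves the claim. The only reachable critical pair is $z_\ell$, so every counterexample has length at least $\ell$. The event $g_{q_0p_1}$ followed by the commands $1,\dots,\ell-1$ is a counterexample $s$ of length $\ell$. This proves part 1.

For part 2, note that $s\,g_{q^*q^*}$ is a shortest string in $K-L(H_{aug})$. Suppose two different prefixes of $s$ reach the same state of a deterministic automaton generating $L(H_{aug})$. For $p\ne q$, the event $g_{qp}$ extends a string within $L(H_{aug})$ exactly when that string ends at $q$. The two prefixes therefore also reach the same state of $H$. Removing the segment between them gives a shorter string in $K-L(H_{aug})$, a contradiction. Hence the automaton has at least $\ell+1$ states. $\blacksquare$

## Appendix D. Proof of Theorem 4

Suppose such an algorithm exists, with $0<\eta<1$, and fix $k$. Consider a $k$-CNF formula with $v$ variables and $m=O(v^k)$ distinct clauses. Assume that $v$ is large and $W_N\ge(1+\eta/2)v$. We construct, in time polynomial in $W_N$, an instance with parameter $N$ that has a counterexample exactly when the formula is satisfiable.

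*Registers.* We group the variables, a device familiar from [25]. Put $g=\lceil\log_2v\rceil$, and split the variables into $f=\lceil v/g\rceil$ blocks of at most $g$ variables. Each block has a register with $2^g$ values, which represent its assignments. One more register, the counter, has values $0,\dots,f+m$.

Use the setting of Lemma 1 with $q^*\ne q_0$ and $b=q_0$. Let $\mathcal M$ be the family of subsets of $V$ that contain $q_0$ and exactly $\lfloor(N-1)/2\rfloor$ other states. It is an antichain of size $W_N$.

Give each register $i$ its own part $\mathcal M_i\subseteq\mathcal M$, with the parts pairwise disjoint. Encode its values $a$ by distinct nonempty subsets $C_i(a)\subseteq\mathcal M_i$ of equal size. Since $\binom h{\lceil h/2\rceil}\ge2^h/(h+1)$, a register with $R$ values needs only $\log_2R+O(\log\log R)$ elements. The total is
$$f(g+O(\log g))+O(k\log v)=(1+o(1))v\le W_N.$$

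If register $i$ holds $a_i$ for each $i$, put $S=\bigcup_iC_i(a_i)$, and represent these contents by $(q_0,{\uparrow}S)$. For $Z\in\mathcal M$, we have $Z\in{\uparrow}S$ exactly when $Z\in S$. Also, $\{q_0\}\notin{\uparrow}S$.

*Operations.* An operation tests some registers for given values and writes constants into some registers. We realize it by the command $(q_0,q_0,E)$, where $E$ consists of:

- $(\{q_0\},\{q_0\})$;
- $(Z,\{q_0\})$ for $Z\in\mathcal M_i-C_i(a)$, whenever register $i$ is tested for $a$;
- $(Z,Z)$ for $Z\in\mathcal M_i$, whenever register $i$ is not written;
- $(V,Y)$ for $Y\in C_i(a)$, whenever $a$ is written into register $i$.

Distinct codes of one register are incomparable. By (4), a failed test therefore leads to the reset pair at $q_0$, and otherwise the registers are updated correctly. The reset pair is mapped to itself.

We use the following commands.

1. A start command $(q_0,q_0,\{(V,Y):Y\in S_0\})$, where $S_0$ encodes the value $0$ in every register.
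2. For each block $j\in\{1,\dots,f\}$ and value $a$: test that the counter is $j-1$, write $a$ into register $j$, and set the counter to $j$.
3. For each clause $j\in\{1,\dots,m\}$, block $i$, and value $a$ of that block satisfying the clause: test that the counter is $f+j-1$ and that register $i$ holds $a$, and set the counter to $f+j$.
4. An exit command from $q_0$ to $q^*$. Its pairs are $(Z,\{q^*\})$, where $Z$ is $\{q_0\}$ or lies in the counter's part outside the code of $f+m$.

The exit command leads to $(q^*,\{V\})$ from register contents with counter $f+m$. From other contents, and from the reset pair, it leads to a reset pair.

Thus $(q^*,\{V\})$ is the only critical pair that can be reached. It is reached exactly when some choice of block values passes every clause. The commands have polynomial total size, so Lemma 1 gives the required instance.

*Running time.* Given a $k$-CNF formula with $u$ variables, choose the largest $N$ with $W_N\le u$. Then $W_N>u/2$. Put $v=\lfloor(1-\eta/2)W_N\rfloor$, so that $W_N\ge(1+\eta/2)v$.

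Enumerate all assignments to $u-v$ of the variables, and solve each remaining formula by the reduction. The total time is
$$2^{u-v+(1-\eta)W_N}u^{O(1)}\le2^{(1-\eta/4)u}u^{O(1)}.$$
The saving in the exponent does not depend on $k$, which contradicts SETH. $\blacksquare$

## Appendix E. Proof of Theorem 5

We pass through an intermediate model, in which many subsets of a ring are updated in parallel.

A *ring program* $\Pi$ has a finite set $T$ of tags, including $\mathsf{start}$ and $\mathsf{fail}$, and a finite list of instructions. An instruction is a set of *rules* $(t,op,t')$, with $t,t'\in T$ and $op\in\{\mathsf{keep},\mathsf{add},\mathsf{remove},\mathsf{guard}\}$. Every instruction contains $(\mathsf{fail},\mathsf{keep},\mathsf{fail})$.

For a ring size $n\ge3$, a *thread* is a pair $(t,x)$ with $t\in T$ and $x\subseteq\mathbb Z_n$. At position $p$, the rule $(t,op,t')$ maps $(t,x)$ as follows.

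| $op$ | Result |
|---|---|
| $\mathsf{keep}$ | $(t',x)$ |
| $\mathsf{add}$ | $(t',x\cup\{p\})$ |
| $\mathsf{remove}$ | $(t',x-\{p\})$ |
| $\mathsf{guard}$ | $(t',x)$ if $p\notin x$, and nothing if $p\in x$ |

A configuration is a set of threads, initially $\{(\mathsf{start},\emptyset)\}$. In step $p=0,1,\dots$, one instruction is chosen. Every thread is replaced by its results, at position $p\bmod n$, under all rules of that instruction for its tag.

The program *terminates on $n$* if some sequence of instructions produces the empty configuration. A $\mathsf{fail}$ thread never disappears, so it prevents termination.

We consider nondeterministic Turing machines with one bounded tape, initially blank, whose two ends can be detected.

**Lemma 2.** From such a machine $M$ one can compute a ring program $\Pi_M$ that terminates on $n\geq3$ if and only if $M$ accepts on a tape of $W_n$ cells. Every terminating sequence is at least as long as some accepting computation on that tape.

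*Proof.* We implement a nondeterministic finite control, a circular work tape of $n$ cells, and a main tape of $W_n$ cells.

*Control.* A control thread $(\theta,\emptyset)$ holds the control state $\theta$. Each transition of the control, say from $\theta$ to $\theta'$, is an instruction. It contains $(\theta,\mathsf{keep},\theta')$, and $(\theta'',\mathsf{keep},\mathsf{fail})$ for every control state $\theta''\ne\theta$. Choosing a transition from the wrong state therefore creates a $\mathsf{fail}$ thread.

*Work tape.* For each work symbol $a$, a thread $(a,x_a)$ holds the set of cells containing $a$. A transition that reads $a$ and writes $a'$ contains the rules
$$(a,\mathsf{guard},\mathsf{fail}),\qquad(a',\mathsf{add},a'),\qquad(a'',\mathsf{remove},a'')\ \text{ for } a''\ne a'.$$
The first rule creates a $\mathsf{fail}$ thread exactly when the current cell does not contain $a$. The others perform the write.

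All instructions have the same rules for $\mathsf{start}$. In step $0$, these create the control thread, the marker thread $(\#,\{0\})$, and $(a,\emptyset)$ for every other work symbol $a$.

The initial control state has a special looping instruction, which applies $\mathsf{add}$ to the thread of the blank symbol and $\mathsf{keep}$ to the other work threads. The control leaves this state only by reading and rewriting $\#$. This is possible without failure only at position $0$, after at least one revolution. The work tape then holds $\#$ in cell $0$ and blanks elsewhere.

A head circling a marked tape can simulate a two-way head, using one revolution per move. The control can therefore carry out any fixed linear-space computation on the cells $1,\dots,n-1$.

*Main tape.* The addresses are the $W_n$ subsets of $\{1,\dots,n-1\}$ of size $\lfloor(n-1)/2\rfloor$, in lexicographic order. One track of the work tape holds the current address $y$. Producing the first address, and moving to an adjacent address or detecting that there is none, are linear-space computations.

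A thread $(\mathsf{mem}_e,y')$ records that cell $y'$ contains the symbol $e$. Such threads are kept unchanged unless stated otherwise. Each of the following two operations takes one revolution, from position $0$ back to position $0$. At position $i$, the control reads whether $i\in y$.

*Writing $e$ at $y$.*

- At the opening visit to position $0$, every tag $\mathsf{mem}_{e'}$ is changed to $\mathsf{old}_{e'}$. The control thread also creates $(\mathsf{new},\emptyset)$.
- At each position $i\ne0$, the $\mathsf{old}$ and $\mathsf{new}$ threads are kept, with two changes if $i\in y$. The $\mathsf{new}$ thread then applies $\mathsf{add}$ instead of $\mathsf{keep}$, and the additional rules $(\mathsf{old}_{e'},\mathsf{guard},\mathsf{mem}_{e'})$ apply.
- At the closing visit, the $\mathsf{old}$ tags have no rules, and $\mathsf{new}$ becomes $\mathsf{mem}_e$.

A thread $(\mathsf{mem}_{e'},y')$ is restored exactly when $y\not\subseteq y'$. Since all addresses have the same size, this means $y'\ne y$. The thread $(\mathsf{mem}_e,y)$ is added, so the write is correct.

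*Reading at $y$.* The control guesses the content $e$.

- At the opening visit, each thread $(\mathsf{mem}_{e'},y')$ with $e'\ne e$ creates a copy $(\mathsf{test},y')$.
- At each position $i\ne0$, these copies apply $\mathsf{guard}$ if $i\notin y$, and $\mathsf{keep}$ otherwise.
- At the closing visit, $\mathsf{test}$ becomes $\mathsf{fail}$.

A copy survives exactly when $y'\subseteq y$, that is, when $y'=y$. Thus failure occurs exactly when the guess is wrong.

*Simulation.* The control first writes a blank at every address. It then simulates $M$ step by step, and enters an accepting state if $M$ accepts.

We add one final instruction. It has the usual rules for $\mathsf{start}$ and $\mathsf{fail}$, it sends nonaccepting control states to $\mathsf{fail}$, and it has no other rules.

An accepting simulation followed by this instruction empties the configuration. Conversely, in a terminating sequence no $\mathsf{fail}$ thread is ever created, so all transitions and reads are correct. The control thread can then disappear only through the final instruction in an accepting state. Each simulated step takes at least one instruction. $\square$

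**Lemma 3.** For every ring program $\Pi$ there is a constant $\kappa$ with the following property. For each $n\geq3$ one can compute, in time polynomial in $n$ and the size of $\Pi$, an instance in $\mathcal C$ with $N=n+\kappa$ that has a counterexample if and only if $\Pi$ terminates on $n$. Every counterexample is at least as long as some terminating sequence.

*Proof.* Number all $m=4|T|^2$ possible rules by $0,\dots,m-1$. Number the instructions by $m,\dots,k-1$. For $0\le d,j\le k$, define an operation $op_{d,j}$ and a partial map $f_{d,j}$ on tags.

- If $d$ numbers an instruction and $j$ numbers one of its rules $(t,op,t')$, then $op_{d,j}=op$, and $f_{d,j}$ maps $t$ to $t'$ and is undefined elsewhere.
- If $d$ numbers an instruction and $j$ is any other value, then $op_{d,j}=\mathsf{keep}$ and $f_{d,j}$ is nowhere defined.
- If $d$ numbers no instruction, then $op_{d,j}=\mathsf{keep}$ and $f_{d,j}$ maps every tag to $\mathsf{fail}$.

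The safe states are $q_0,c,c',\top$, the ring states $r_1,\dots,r_{n-1}$ and $r_0[d,j]$, and the tag states $t[d,j]$ and $t^+$ for $t\in T$. Write $r_0$ for $r_0[0,0]$. The number of safe states is $n+\kappa$, with $\kappa$ independent of $n$. The transitions are as follows.

1. $q_0\xrightarrow{\lambda}c$, $\ c\xrightarrow{\lambda}c$, $\ c\xrightarrow{\beta}c'\xrightarrow{\alpha}c$, $\ c\xrightarrow{\gamma}c$, and $q_0\xrightarrow{\tau}\mathsf{start}[0,0]$. The transition $(c,\beta,c')$ is the one whose observation may be deleted.
2. The state $\top$ has self-loops on $\alpha,\beta,\gamma$. The event $\lambda$ leads from $\top$ to the unsafe state.
3. For $i\ge1$, the state $r_i$ has self-loops on $\alpha$ and $\beta$, and $r_i\xrightarrow{\gamma}r_{i-1}$.
4. In $r_0[d,j]$ and $t[d,j]$, the event $\alpha$ increments $d$ and the event $\beta$ increments $j$. A counter that has reached $k$ stays at $k$.
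5. From $r_0[d,j]$, the event $\gamma$ leads to $r_{n-1}$ if $op_{d,j}=\mathsf{keep}$, and to $\top$ if $op_{d,j}=\mathsf{guard}$. Otherwise it is undefined.
6. From $t[d,j]$, the event $\gamma$ leads to $\top$ if $f_{d,j}(t)$ is undefined. If $f_{d,j}(t)=t'$, it leads to $(t')^+$ when $op_{d,j}=\mathsf{add}$, and to $t'[0,0]$ otherwise.
7. The state $t^+$ has the same outgoing transitions as $t[0,0]$, together with $t^+\xrightarrow{\tau}r_{n-1}$.

The plant is deterministic, and the instance belongs to $\mathcal C$. The only nonempty set $B_\sigma$ is $B_\lambda=\{\top\}$. In $H$, the event $\lambda$ is defined only at $q_0$ and $c$.

Only the empty string ends at $q_0$, and $x_0=\{q_0,c,\mathsf{start}[0,0]\}$ does not contain $\top$. Hence the counterexamples are exactly the strings ending at $c$ all of whose estimates contain $\top$.

Apart from occurrences of $\lambda$, a string ending at $c$ consists of blocks $(\beta\alpha)^d\gamma$, followed by a power of $\beta\alpha$. The last part does not affect whether an estimate contains $\top$, because $\top$ is entered only on $\gamma$ and is preserved by all observable events.

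An observation of the block $(\beta\alpha)^d\gamma$ has $d$ letters $\alpha$ and $j$ letters $\beta$ before its $\gamma$. Every value $0\le j\le d$ is possible. If $d$ numbers an instruction, then $m\le d<k$. In that case no counter saturates, and every rule number occurs as a value of $j$.

After $p$ blocks, say that an estimate *represents* the thread $(t,x)$ if, apart from $q_0,c,c'$, it consists of:

- one tag state, either $t[0,0]$ or $t^+$;
- the states $r_i$ with $(p+i)\bmod n\in x$.

We claim that after blocks with exponents $d_1,\dots,d_p$, every estimate either contains $\top$ or represents a thread. Moreover, the represented threads are exactly the configuration produced by the instructions $d_1,\dots,d_p$. Here a number that names no instruction changes every tag to $\mathsf{fail}$.

The claim holds for $p=0$. An estimate containing $\top$ keeps it, so consider an estimate representing $(t,x)$ and an observation of the next block.

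Before $\gamma$, the tag state records the counts $(d,j)$, capped at $k$. So does $r_0$, which is present exactly when $p\bmod n\in x$. On $\gamma$, rule 3 shifts the other ring states, and $r_{n-1}$ now stands for position $p\bmod n$.

By rules 5–7, the new estimate contains $\top$ exactly when $f_{d,j}(t)$ is undefined, or when $op_{d,j}=\mathsf{guard}$ and $p\bmod n\in x$. Otherwise it represents the result of applying $op_{d,j}$ at position $p\bmod n$ and changing the tag to $f_{d,j}(t)$. Taking all values of $j$ proves the claim.

Consequently, a string ending at $c$ is a counterexample exactly when its blocks produce the empty configuration. A block that names no instruction turns a nonempty configuration into one that can never become empty. The blocks up to the first empty configuration therefore form a terminating sequence of $\Pi$. Conversely, every terminating sequence gives a counterexample. $\square$

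Let $I(M,n)$ be the instance obtained from Lemmas 2 and 3. Then
$$I(M,n)\text{ is not CA-observable}\iff M\text{ accepts on }W_n\text{ cells}.\tag{5}$$
For fixed $M$, we have $N=n+\kappa$, and hence $W_n\ge2^{-\kappa}W_N$.

*Part 1.* Let $M$ use its tape as a binary counter and accept on overflow. It takes at least $2^{W_n}$ steps, so a shortest counterexample $s$ of $I(M,n)$ has length at least $2^{W_n}=2^{\Omega(W_N)}$.

Suppose a deterministic automaton with $h$ states generates $L(H_{aug})$. The prefixes of $s$ must reach distinct states of its product with $H$. Otherwise, removing a segment would give a string in $K-L(H_{aug})$ shorter than $s\lambda$. Hence $h\ge|s|/N=2^{\Omega(W_N)}$.

*Part 2.* We diagonalize, in the manner of [26]. Suppose a nondeterministic machine $A$ recognizes one of the two sets of instances in space $g(N)=o(W_N)$. Fix an effective enumeration $M_0,M_1,\dots$ of the machines considered above. Define a machine $M^*$ that acts as follows on a tape of $W_n$ cells.

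1. It recovers $n$ from the length of the tape and finds the exponent $i$ of $2$ in $n$.
2. It writes down $I(M_i,n)$.
3. It determines whether $A$ has an accepting computation on this instance within $W_n$ work cells.
4. It accepts exactly when this outcome, read as the answer of $A$, says that the instance is CA-observable.

If it runs out of room, it rejects. By inductive counting [22], [23], either outcome of step 3 can be certified nondeterministically with $O(W_n)$ bits, provided the instance fits on the tape. The constant depends only on $A$ and is absorbed into the tape alphabet of $M^*$.

Let $M^*=M_i$, and take $n$ large with exponent $i$. The instance $I(M^*,n)$ is computed in space polynomial in $n$, so there is enough room. Also $g(n+\kappa)\le W_n$, so step 3 yields the true answer of $A$. Thus $M^*$ accepts on $W_n$ cells if and only if $I(M^*,n)$ is CA-observable. This contradicts (5). $\blacksquare$
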